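# Microclusters Deconvolve: The Limiting Distribution of $k$-Means Centres in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering and projection pursuit are often accelerated by replacing the data with the centres of many small $k$-means clusters, and this step is regarded as an approximation. We show that, in the presence of many irrelevant Gaussian features, it is instead a deconvolution. Let the dimension $d$ and the number of centres $m$ diverge with $\log m=o(d)$, and let the sample size exceed $md$ by logarithmic factors. Then, simultaneously in all low dimensional projections, the centres converge to the Kiefer–Wolfowitz maximum likelihood mixing distribution at exactly the variance of the irrelevant features. Each observation is assigned to a draw from its posterior. This holds for every set of centres which cannot be improved by moving one of them. For exponentially many centres we obtain the whole transition towards the classical fixed dimensional behaviour. As a consequence we identify the objective which spectral connectivity projection pursuit optimises when it is run on microclusters. For data consisting of a signal plus noise it is the connectivity of the noise-free signal. For other data, microclusters can erase well separated clusters or create clusters where none exist.

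**keywords:** $k$-means · microclusters · deconvolution · spectral clustering · projection pursuit

## 1 Introduction

Many clustering methods are too expensive to apply directly to a large dataset. A standard remedy is to divide the data into small groups, or *microclusters*, and to work with the group centres (Zhang et al., 1996; Yan et al., 2009). The groups are usually found by $k$-means. The usual justification is that each observation is close to its centre, so that little has changed.

Hofmeyr et al. (2015) use this device in their search for the projection which minimises the second eigenvalue of a graph Laplacian. They bound the resulting error in terms of the microcluster radii, and remark that the bound may need about $0.6N$ centres for $N$ observations. Yet they find 200 centres to be enough for 10 000 observations in 50 dimensions. Closeness cannot explain this. Projection pursuit is intended for data with many irrelevant features, and with such features the distance from an observation to its centre is of order $\sqrt d$.

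The classical theory of $k$-means keeps the dimension fixed. Pollard (1981) treats a fixed number of centres. When their number grows, optimal centres for a density $p$ have limiting density proportional to $p^{d/(d+2)}$ (Zador, 1982; Bucklew, 1984; Graf and Luschgy, 2000). Weighted by their cell sizes, they reproduce $p$ itself. In high dimensions, Silva-Sánchez and Lederman (2025) study the failure of Lloyd's algorithm on small samples.

Several connections between compression and denoising are known. Soft clustering at a prescribed temperature is equivalent to fitting a Gaussian mixture (Rose, 1994; Rigollet and Weed, 2018). Loustau (2013) modifies the $k$-means criterion to remove noise of known distribution. Closest to our work, Donoho (2002), Weissman and Ordentlich (2005) and Song et al. (2025) show that compressing a long noisy sequence, at a distortion matched to the noise, yields samples from the posterior. These results concern averages over the coordinates of a stationary source. They do not constrain any fixed set of coordinates, whose contribution to a distortion of order $d$ is only $O(1)$. Cluster structure in a low dimensional subspace lies at exactly this scale.

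In this paper we determine the limiting distribution of $k$-means centres when the dimension and the number of centres both grow. The relevant features may have an essentially arbitrary distribution, and the irrelevant features are Gaussian. We find that ordinary $k$-means solves the nonparametric maximum likelihood problem of Kiefer and Wolfowitz (1956). It is given neither the relevant subspace nor the noise level, and throughout the range $1\ll\log m\ll d$ the limit does not depend on $m$. The conclusion holds for all local optima with respect to moving a single centre, and uniformly over projections.

Section 2 gives the necessary background, and Section 3 states the main theorem. Section 4 describes its consequences for projection pursuit. The proofs are in Appendices A and B.

## 2 Background

For data $x_1,\dots,x_N\in\mathbb R^d$ and centres $\mathbf c=(c_1,\dots,c_m)$, the $k$-means cost is
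$$\mathcal E(\mathbf c)=\frac1N\sum_{i=1}^N\min_j\|x_i-c_j\|^2 .$$
Let $j(x)$ be the index of the centre nearest to $x$, with ties resolved in favour of the smallest index. Let $n_j$ be the number of observations assigned to $c_j$.

**Definition 1.** The centres are *$\eta$-stable* if replacing any one of them by any point of $\mathbb R^d$ reduces $\mathcal E$ by at most $\eta/m$.

Every global minimiser is $0$-stable. Stability is the stopping condition of single-swap local search (Kanungo et al., 2004) when the new centre may be placed anywhere.

We next recall maximum likelihood deconvolution. For $D>0$ and a measure $\pi$ on a Euclidean space, put
$$g(y,a)=\exp\left(-\frac{\|y-a\|^2}{2D}\right),\qquad f_\pi(y)=\int g(y,a)\,\pi(da).$$
Given $Y\sim P$, the Kiefer–Wolfowitz problem is to maximise $\mathbb E\log f_\pi(Y)$ over probability measures $\pi$. Its optimality condition (Csiszár, 1974; Lindsay, 1983) is
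$$\mathbb E\,\frac{g(Y,a)}{f_\pi(Y)}\le1\quad\text{for all }a. \tag{1}$$
The following facts are standard. A short proof is included in Appendix B.1.

**Lemma 2.** *Let $P$ have a finite second moment.*

*(i) A maximiser exists, and the maximisers are the probability measures which satisfy (1).*

*(ii) If $\pi,\pi'$ have mass at most one and satisfy (1), then both have mass one and $f_\pi=f_{\pi'}$ $P$-almost surely. If the support of $P$ has interior points, then $\pi=\pi'$.*

*(iii) If $P=\pi*N(0,DI)$, then $\pi$ satisfies (1). If $\pi_1,\pi_2$ satisfy (1) for $P_1,P_2$, then $\pi_1\otimes\pi_2$ satisfies it for $P_1\otimes P_2$.*

When the maximiser is unique we denote it by $\pi_D$.

## 3 The Limiting Distribution of Microclusters

Suppose that, in some unknown orthonormal basis, the observations are independent copies of
$$X=(Y,Z)\in\mathbb R^r\times\mathbb R^{d-r}.$$
The relevant features $Y$ have a fixed distribution $P$ with a finite second moment, whose support has interior points. The irrelevant features $Z\sim N(0,I)$ are independent of $Y$. Since $k$-means is scale equivariant, giving them unit variance loses no generality.

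For $D\in(0,1]$ we define a random reconstruction $\hat X=(A,W)$ of $X$. The relevant part is a posterior draw,
$$\Pr(A\in da\mid Y=y)=\frac{g(y,a)\,\pi_D(da)}{f_{\pi_D}(y)}.$$
The left side of (1) integrates to one against $\pi_D$, so it equals one $\pi_D$-almost everywhere. Hence $A\sim\pi_D$. The pair $(Z,W)$ is independent of $(Y,A)$, with $W\sim N(0,(1-D)I)$ and $Z-W\sim N(0,DI)$ independent of each other. In particular $W=0$ when $D=1$.

The following theorem is our main result. We write $d_{\rm BL}$ for the bounded Lipschitz metric, which metrises weak convergence.

**Theorem 3.** *Let $d,m\to\infty$ with*
$$\frac{\log m}{d}\to R\in[0,\infty),\qquad N\ge md(\log m)^4,$$
*and set $D=e^{-2R}$. Fix $l\ge1$ and a sequence $\eta\to0$. Then, in probability,*
$$\sup_{\mathbf c}\ \sup_V\ d_{\rm BL}\left(\frac1N\sum_{i=1}^N\delta_{(V^\top x_i,\,V^\top c_{j(x_i)})},\ \mathrm{Law}(V^\top X,V^\top\hat X)\right)\to0$$
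*and*
$$\sup_{\mathbf c}\ \sum_{j=1}^m\left|\frac{n_j}N-\frac1m\right|\to0 .$$
*Here $\mathbf c$ ranges over all $\eta$-stable sets of centres, and $V$ over all $d\times l$ matrices with unit columns.*

The case $R=0$ covers every subexponential number of centres, however slowly it grows. The variance removed is then exactly that of the irrelevant features. As $R$ increases, only the fraction $e^{-2R}$ of that variance is removed. The formal limit $R=\infty$ is the classical situation, in which the centres reproduce the data.

The second assertion shows that it makes no difference whether the centres are weighted by their counts. The limit of the unweighted centres also holds for any $\mathbf c$ whose cost is within $\epsilon\to0$ of the minimum. Indeed, at most $\sqrt\epsilon\,m$ improving moves turn such a $\mathbf c$ into a $\sqrt\epsilon$-stable one.

The mechanism is as follows. The irrelevant features add a random term to the squared distance from an observation to each centre. If these terms were independent, their extremes would be Gumbel distributed with scale $2D$. The nearest centre would then be chosen with probability proportional to $g(y,a_j)$, where $a_j$ is the relevant part of $c_j$.

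Fitted centres need not behave independently, so the proof uses two inequalities instead. First, a new centre with relevant part $a$ and a random irrelevant part saves at least about $2D/m$ times the left side of (1), with $\pi$ the distribution of the current centres. Second, some existing centre can be deleted at a cost of at most about $2D/m$. Stability therefore forces (1).

## 4 Consequences for Projection Pursuit

Let $T_\Delta$ be the nearest point map onto a fixed box $\Delta\subset\mathbb R^l$, and define similarities by
$$s(p,p')=\exp\left(-\|T_\Delta(p)-T_\Delta(p')\|^2/2\sigma^2\right).$$
The clipping is a simple form of the device by which Hofmeyr et al. (2015) limit the influence of outliers.

For a probability measure $\mu$ on $\mathbb R^l$, let $\deg(p)=\int s(p,p')\mu(dp')$. Define $\lambda_2(\mu)$ as one minus the second largest eigenvalue of the operator on $L^2(\mu)$ with kernel $s(p,p')/\sqrt{\deg(p)\deg(p')}$. If that operator has rank one, set $\lambda_2(\mu)=1$. For
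$$\mu_V=\sum_j\frac{n_j}N\,\delta_{V^\top c_j},$$
this is the second eigenvalue of the normalised Laplacian with edge weights $n_jn_k\,s(V^\top c_j,V^\top c_k)$, which is their microcluster objective.

**Corollary 4.** *Under the conditions of Theorem 3, uniformly over $\eta$-stable centres,*
$$\sup_V\big|\lambda_2(\mu_V)-\lambda_2(\mathrm{Law}(V^\top\hat X))\big|\to0\quad\text{in probability.}$$
*The objective computed from the full data converges uniformly to $\lambda_2(\mathrm{Law}(V^\top X))$.*

The two optimisation surfaces therefore have different limits in general. For noisy observations of a signal, the microcluster surface is that of the signal.

**Corollary 5.** *Let $X=S+\xi$, where $\xi\sim N(0,I_d)$ and $S$ is an independent signal. Suppose $S$ has a fixed distribution, with a finite second moment, on an $r$-dimensional subspace. Then $\hat X$ is distributed as $S+\sqrt{1-D}\,\xi$. If $R=0$, then $(X,\hat X)$ is distributed as $(S+\xi,S)$.*

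The signal may be discrete, or supported on curves or other non-convex sets. For example, take $R=0$ and an equal mixture of $N(\pm b,I_d)$ with $0<\|b\|\le1$. Every projection of this distribution is unimodal, yet the projected microclusters collapse onto the two points $\pm V^\top b$. For $l=1$ and $\Delta\supset[-1,1]$ the limiting objective is
$$\frac{2}{1+\exp(2(V^\top b)^2/\sigma^2)},$$
which is minimised in the direction of $b$.

The same deconvolution takes place when the relevant features contain no such noise, and it can then be harmful.

**Corollary 6.** *Let $R=0$ and $\mathbb EY=0$.*

*(i) We have $\hat X=0$ if and only if $\mathbb E\,e^{a^\top Y}\le e^{\|a\|^2/2}$ for all $a$. In that case the microcluster objective tends to $1$ uniformly over projections.*

*(ii) If $r=1$ and $Y$ is bounded with variance greater than one, then $\hat X$ takes finitely many values, and at least two.*

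Part (i) applies to $Y=\pm\sqrt{1-\epsilon^2}+\epsilon\,\xi_1$, with equally likely signs and $\xi_1\sim N(0,1)$. For small $\epsilon$ this is a pair of tight, well separated clusters, in data whose features all have unit variance. No projection of the microclusters retains them.

Part (ii) applies when $Y$ is uniform on $[-2,2]$. The data have no clusters, but the projected microclusters form finitely many point masses. The discreteness of $\pi_D$ used here is known in rate-distortion theory (Rose, 1994).

## 5 Conclusions

With many irrelevant Gaussian features, stable $k$-means centres converge in every low dimensional projection to a maximum likelihood deconvolution of the data. The variance removed is $e^{-2R}$ times that of the irrelevant features. This gives a mechanism by which microclusters can serve projection pursuit well despite their large radii, and it identifies situations in which they mislead it.

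The result is asymptotic and provides no rate, so it makes no quantitative claim about the experiments of Hofmeyr et al. (2015). It does not cover every fixed point of Lloyd's algorithm, since these need not be stable. Whether the sample size can be reduced, and what happens for anisotropic or non-Gaussian irrelevant features, are left open.

## Appendix A. Spherical Caps

This appendix shows that equally sized caps cannot cover a high dimensional sphere appreciably better than independent caps, and extends this to unequal sizes. We use these statements only as tools. Hoehner and Kur (2025) prove the covering bound for equal antipodal caps with $\log m=o(\sqrt n)$, using the inequality of Šidák (1967). Mulgund (2026) proves an exact Gaussian comparison for equal thresholds, in which truncated normal distributions also play a central part. We need unequal thresholds and exponentially many caps, and so give direct proofs.

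Let $n,m\to\infty$ with $(\log m)/n\to R$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, and let $Q(t)=\Pr(\theta_1\ge t)$. Define $\tau$, $L$ and $\kappa$ by
$$Q(\tau)=\frac1m,\qquad L=n\tau^2,\qquad \kappa=\frac{n\tau}{1-\tau^2}.$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Lemma 7.** *We have $L\asymp\log m$ and $1-\tau^2\to D$. Moreover $mQ(\tau+x/\kappa)\to e^{-x}$ locally uniformly in $x$. For large $n$, all $x\in\mathbb R$ and $\delta\in(0,\frac12)$,*
$$mQ(\tau+x/\kappa)\le2e^{-x(n-3)/n},\qquad mQ((1+\delta)\tau)\le2e^{-\delta L/2},\qquad mQ((1-\delta)\tau)\ge e^{\delta L/4}.$$

**Proof.** Since $\sqrt n\,\theta_1$ is asymptotically normal, $L\to\infty$. The density of $\theta_1$ is $p(t)=C_n(1-t^2)_+^{(n-3)/2}$ with $C_n\sim\sqrt{n/2\pi}$, and
$$\frac{p(\tau+x/\kappa)}{p(\tau)}=\left(1-\frac{2x}n-\frac{x^2(1-\tau^2)}{nL}\right)_+^{(n-3)/2}.$$
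This ratio tends to $e^{-x}$ and is at most $e^{-x(n-3)/n}$. Integrating gives $1/m\sim p(\tau)/\kappa$, the stated limit and the first bound. The second bound follows because $\tau\kappa\ge L$.

The relation $1/m\sim p(\tau)/\kappa$ reads
$$\log m=-\tfrac{n-1}2\log(1-\tau^2)+\tfrac12\log(2\pi L)+o(1).$$
The first term on the right dominates, which proves the first two assertions.

Finally, $(\log p)'(t)\le-(n-3)t$ on $(0,1)$. Hence $p(t-\delta\tau)\ge e^{\delta L/4}p(t)$ for $t\in[\tau,1)$, and integration gives the last bound. ∎

**Lemma 8.** *For $\Lambda>0$ and $\epsilon\in(0,\frac12)$ there is $T>0$ with the following property. Let $\xi$ be a standard Gaussian vector, let $v_1,\dots,v_m$ be unit vectors, and let $t_j\ge T$ satisfy $\sum_j\bar\Phi(t_j)\le\Lambda$. Then*
$$\Pr(v_j^\top\xi\le t_j\text{ for all }j)\ge\exp\Big(-e^\epsilon\sum_j\bar\Phi(t_j)\Big).$$

**Proof.** We may assume that the $v_j$ are distinct. For $\lambda\ge0$ put
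$$t_j(\lambda)=(t_j^2+2\lambda)^{1/2},\qquad K_\lambda=\{v_j^\top\xi\le t_j(\lambda)\text{ for all }j\},\qquad G(\lambda)=\Pr(K_\lambda).$$
Fix $\lambda$ with $G(\lambda)\ge e^{-2\Lambda}$, and suppress it from the notation. Let $q_j$ be the Gaussian surface measure of the $j$-th facet of $K$, divided by $G$. Then
$$(\log G)'=\sum_j\frac{q_j}{t_j},\qquad q_j\le e^{2\Lambda}\phi(t_j),\qquad b:=\mathbb E[\xi\mid K]=-\sum_jq_jv_j,$$
where the last identity is the divergence theorem.

Consider an index with $q_j>0$. Given $K$, the density $h$ of $v_j^\top\xi$ is $\phi$ times a log-concave function (Prékopa, 1973). It vanishes above $t_j$, and $h(t_j)=q_j$.

Choose $s$ with $\phi(s)/\Phi(s)=q_j$, and let $h_*(x)=\phi(x-t_j+s)/\Phi(s)$ for $x\le t_j$. This is a probability density with mean $t_j-s-q_j$. The ratio $h/h_*$ is log-concave and equals one at $t_j$. Thus $h\ge h_*$ on an interval ending at $t_j$, and $h<h_*$ to its left. It follows that $v_j^\top b\ge t_j-s-q_j$. Consequently
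$$\log\frac{q_j}{\phi(t_j)}=\frac{t_j^2-s^2}2-\log\Phi(s)\le t_j(t_j-s)-\log\Phi(s)\le t_j\,v_j^\top b+t_jq_j-\log\Phi(s).$$
Since $q_j\le e^{2\Lambda}\phi(t_j)$, we have $t_jq_j-\log\Phi(s)\le\epsilon$ once $T$ is large.

Multiply by $q_j/t_j$ and sum over $j$. Since $\sum_jq_jv_j^\top b=-\|b\|^2\le0$, this gives
$$\sum_j\frac{q_j}{t_j}\log\frac{q_j}{\phi(t_j)}\le\epsilon\sum_j\frac{q_j}{t_j}.$$
By the log-sum inequality,
$$(\log G)'\le e^\epsilon\sum_j\frac{\phi(t_j)}{t_j}=-e^\epsilon\frac{d}{d\lambda}\sum_j\bar\Phi(t_j(\lambda)).$$
Let $\lambda_0$ be the smallest $\lambda\ge0$ with $G(\lambda)\ge e^{-2\Lambda}$. Integrating over $[\lambda_0,\infty)$ gives $-\log G(\lambda_0)\le e^\epsilon\sum_j\bar\Phi(t_j)<2\Lambda$. By continuity $\lambda_0=0$, as required. ∎

**Lemma 9.** *Fix $M,\delta>0$. Uniformly over unit vectors $\omega_1,\dots,\omega_m$ and thresholds $\tau_j\ge\tau-M/\kappa$, the caps $\mathcal C_j=\{\omega_j^\top\theta\ge\tau_j\}$ satisfy:*

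*(i) $\Pr(\theta\notin\bigcup_j\mathcal C_j)\ge\exp(-\sum_jQ(\tau_j))-o(1)$;*

*(ii) $\Pr(\theta\in\mathcal C_j\cap\mathcal C_k\text{ for some }j,k\text{ with }\omega_j^\top\omega_k\le\tau^2-\delta)=o(1)$.*

**Proof.** Write $\tau_j=\tau+x_j/\kappa$. The caps with $x_j>M'$ have total measure at most $2e^{-M'/2}$. After discarding these and enlarging $M$, it suffices to treat the case $|x_j|\le M$.

Fix a large $B$ and put $\gamma^2=B/(\kappa^2(1-\tau^2))$. Then $\kappa\tau\gamma^2=B/n$ and $n\gamma^2\to0$. Take $\theta'$ uniform on the sphere and $\xi$ standard Gaussian in $\theta'^\perp$, and realise $\theta$ as
$$\theta=\frac{\theta'+\gamma\xi}{\sqrt{1+\gamma^2\|\xi\|^2}}.$$
By rotational invariance, $\theta$ is uniform conditionally on $\|\xi\|$.

Put $n_0=n-n^{2/3}$, and define
$$\tau_j'=\tau_j\sqrt{1+\gamma^2n_0}=\tau+\frac{x_j+B/2+o(1)}\kappa,\qquad H_j=\{\omega_j^\top(\theta'+\gamma\xi)\ge\tau_j'\}.$$
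The event $n_0\le\|\xi\|^2\le2n$ has probability tending to one. On it, $\theta\in\mathcal C_j$ implies $H_j$, and $\|\theta-\theta'\|=o(1)$.

With $\zeta=B(\|\xi\|^2-n_0)_+/n$, we have
$$\Pr(H_j)=\mathbb E\,Q\left(\tau_j\sqrt{\frac{1+\gamma^2n_0}{1+\gamma^2\|\xi\|^2}}\right)\le\mathbb E\,Q(\tau_j-\zeta/\kappa).$$
Here $\zeta\to0$ in probability and $\mathbb Ee^{2\zeta}$ is bounded. Lemma 7 therefore gives $\Pr(H_j)\le Q(\tau_j)+o(1/m)$, uniformly in $j$.

Now condition on $\theta'$ and put $s_j=\omega_j^\top\theta'$. Then $H_j=\{v_j^\top\xi\ge t_j\}$, where
$$v_j=\frac{\omega_j-s_j\theta'}{\sqrt{1-s_j^2}},\qquad t_j=\frac{\tau_j'-s_j}{\gamma\sqrt{1-s_j^2}}.$$
The sum $\Lambda(\theta')=\sum_j\bar\Phi(t_j)$ has mean at most $\sum_jQ(\tau_j)+o(1)\le e^M+o(1)$.

Call $\theta'$ *good* if $\Lambda(\theta')\le\Lambda_0$ and $s_j\le\tau+(x_j+B/4)/\kappa$ for all $j$. This fails with probability at most $e^M/\Lambda_0+e^{M-B/4}+o(1)$. The threshold $t_j$ is decreasing in $s_j$, and it equals $\sqrt B/4+o(1)$ at the largest permitted $s_j$. So a good $\theta'$ has $t_j\ge\sqrt B/5$ for all $j$.

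For (i), choose $B$ so large that Lemma 8 applies with $\Lambda_0$ and $\epsilon$. Given a good $\theta'$, no $H_j$ occurs with probability at least $\exp(-e^\epsilon\Lambda(\theta'))$. Average over $\theta'$ using Jensen's inequality. Then let $n\to\infty$, $B\to\infty$, and finally $\Lambda_0\to\infty$ and $\epsilon\to0$.

For (ii), if $\theta'$ is good, $\|\xi\|^2\le 2n$ and $\theta\in\mathcal C_j$, then $s_j=\tau+o(1)$. For two indices with $s_j,s_k=\tau+o(1)$, the inequality $\omega_j^\top\omega_k\le\tau^2-\delta$ implies $v_j^\top v_k\le-\delta/2$. In that case
$$\Pr(H_j\cap H_k\mid\theta')\le\bar\Phi(t_j)\,\bar\Phi(t_k+\delta t_j/2)\le e^{-\delta B/50}\,\bar\Phi(t_j)\bar\Phi(t_k).$$
The sum over such pairs is at most $\Lambda_0^2e^{-\delta B/50}$. Take limits in the same order as before. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 2

The measures of mass at most one form a vaguely compact set. On this set $\mathbb E\log f_\pi(Y)$ is upper semicontinuous, by Fatou's lemma and $f_\pi\le1$. It is finite at $\delta_0$. Hence a maximiser exists, and it has mass one. Comparing it with $(1-t)\pi+t\delta_a$ and applying Fatou's lemma as $t\downarrow0$ gives (1). Conversely, (1) implies $\mathbb E[f_{\pi'}/f_\pi]\le1$ for every probability measure $\pi'$, and Jensen's inequality gives optimality.

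In (ii), the expectations $\mathbb E[f_{\pi'}/f_\pi]$ and $\mathbb E[f_\pi/f_{\pi'}]$ are at most the masses of $\pi'$ and $\pi$ respectively. Their sum is at least two, with equality only if $f_\pi=f_{\pi'}$ almost surely. If the support has interior points, analyticity gives $f_\pi=f_{\pi'}$ everywhere, and Fourier transformation gives $\pi=\pi'$.

Part (iii) follows by substitution in (1). ∎

### B.2 Proof of Theorem 3

We begin with a reduction. Given $V$, enlarge the relevant subspace to dimension $r+l$ so that it contains the columns of $V$. The model keeps its form, with $P$ replaced by $P\otimes N(0,I_l)$. By Lemma 2(iii), the law of $(X,\hat X)$ is unchanged. Also $V^\top x$ is now a linear function of the relevant coordinates, with norm at most $\sqrt l$. From here on $r$ and $P$ refer to the enlarged model.

Put $n=d-r$, and take $\tau,L,\kappa$ from Appendix A. Write
$$x=(y,z),\quad z=\rho\theta,\qquad c_j=(a_j,w_j),\quad w_j=\rho_j\omega_j,$$
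where $\theta$ and $\omega_j$ are unit vectors. The lengths $\rho$ and $\rho_j$ will act as one further relevant coordinate. Define
$$\tilde y=(y,\ \tau\rho-\sqrt L),\qquad\tilde a_j=(a_j,\ \rho_j-\sqrt L).$$
Expanding squares gives the identity
$$e_j(x):=\|x-c_j\|^2-(1-\tau^2)\rho^2=\|\tilde y-\tilde a_j\|^2-2\rho\rho_j(\omega_j^\top\theta-\tau). \tag{2}$$
Define $e_c(x)$ and $\tilde a$ in the same way for an arbitrary point $c$. Let $e(x)=\min_je_j(x)$, and let $\mathrm{gap}(x)$ be the second smallest $e_j(x)$ minus the smallest.

We use $\Pr$ and $\mathbb E$ for a fresh observation, with the centres held fixed, and $P_N$ and $E_N$ for the sample. Under $\Pr$, the direction $\theta$ is uniform and independent of $\tilde y$. The variables $\|\tilde y\|^2$ are uniformly integrable. Since $\rho-\sqrt n\Rightarrow N(0,\frac12)$, the law of $\tilde y$ converges to
$$\tilde P=P\otimes N\big(0,(1-D)/2\big).$$

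**Lemma 10.** *There is a sequence $\epsilon_d\to0$ such that the following hold with probability tending to one.*

*(i) For every $I\subset\{1,\dots,N\}$ of size $\beta N>0$, and all points $(b_i)_{i\in I}$ taking at most $m$ distinct values,*
$$\frac1N\sum_{i\in I}\big(\|x_i\|^2-\|x_i-b_i\|^2\big)\le13\beta\log\frac{em}\beta+\epsilon_d .$$

*(ii) We have $|P_N(\mathcal A)-\Pr(\mathcal A)|\le(\log m)^{-5/4}$ for all events*
$$\mathcal A=\{\tilde y\in\mathcal B,\ e(x)>u,\ \mathrm{gap}(x)>s,\ j(x)\in J\}.$$
*This holds simultaneously over all enlargements, centres, boxes $\mathcal B$, real numbers $u,s$ and index sets $J$. Any of the four conditions may be omitted.*

**Proof.** For (i) use the original coordinates. A group $H$ of observations sharing one value of $b_i$ contributes at most
$$\frac{\|\sum_Hx_i\|^2}{|H|}\le\sum_H\|y_i\|^2+\frac{\|\sum_Hz_i\|^2}{|H|}$$
to the sum. There are at most $(eN/h)^h$ sets of size $h$. By Gaussian concentration and a union bound, with probability at least $1-1/N$ the last term is at most $2d+12|H|\log(eN/|H|)$ for every $H$. By concavity, summing this over the groups and dividing by $N$ gives at most $2md/N+12\beta\log(em/\beta)$. Finally,
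$$\frac1N\sum_I\|y_i\|^2\le\beta\log m+E_N\big[\|y\|^2\mathbf 1\{\|y\|^2>\log m\}\big],$$
and the last term has mean tending to zero.

For (ii), parametrise the enlargement by an orthonormal basis of the relevant subspace, and $J$ by the signs of $m$ real numbers. The condition on the last coordinate of $\tilde y$ confines $\|z\|^2$ to an interval. Membership of $\mathcal A$ is therefore a Boolean formula in $O(m^2)$ polynomial inequalities of degree at most four, with $O(md)$ real parameters.

A class defined by $K$ polynomial inequalities of bounded degree with $p$ parameters has VC dimension $O(p\log K)$ (Goldberg and Jerrum, 1995). For VC dimension $v$, the expected uniform deviation is $O(\sqrt{v/N})$ (Vershynin, 2018, Section 8.3). Here this is $O((\log m)^{-3/2})$, and Markov's inequality completes the proof. ∎

Now fix any sequence of samples satisfying Lemma 10, any enlargements, and any $\eta$-stable centres. It suffices to show that the empirical law of $(y_i,a_{j(x_i)})$ converges to that of $(Y,A)$, and that $\sum_j|n_j/N-1/m|\to0$. Notice that the error in Lemma 10(ii) is $o(1/L)$.

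**Lemma 11.** *Fix $U$. Uniformly over $\|\tilde y\|_\infty\le U$, $|u|\le U$ and $c\in\mathbb R^d$, the set $\{\theta:e_c\le u\}$ is a possibly empty cap with threshold at least $\tau-O(1)/\kappa$, and*
$$m\Pr(e_c\le u\mid\tilde y)=e^{u/2D}g(\tilde y,\tilde a)+o(1).$$
*Consequently, uniformly over levels $u_1,\dots,u_m\in[-U,U]$,*
$$\Pr(e_j>u_j\text{ for all }j\mid\tilde y)\ge\exp\Big(-\frac1m\sum_je^{u_j/2D}g(\tilde y,\tilde a_j)\Big)-o(1). \tag{3}$$

**Proof.** Let $\rho_c$ be the length of the irrelevant part of $c$. If $\rho_c=0$, then $\|\tilde a\|\ge\sqrt L$ and the set is empty for large $d$. Otherwise (2) shows that the threshold is $\tau+t/\kappa$, where
$$t=\frac{\|\tilde y-\tilde a\|^2-u}{2(1-\tau^2)}\cdot\frac L{\tau\rho\,\rho_c}.$$
We have $\tau\rho=\sqrt L+O(1)$. For bounded $\tilde a$, the second factor therefore tends to one. In general $\rho_c\le\sqrt L(1+\|\tilde a\|)$, so $t$ is at least a constant multiple of $\|\tilde a\|$ when $\|\tilde a\|$ is large. The first claim follows from Lemma 7, and (3) follows from Lemma 9(i). ∎

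Deleting $c_j$ increases the cost by $\Gamma_j=E_N[\mathrm{gap}(x)\mathbf 1\{j(x)=j\}]$. Put
$$\Gamma=\eta+m\min_j\Gamma_j,\qquad F_d(u\mid\tilde y)=\Pr(e>u\mid\tilde y).$$

**Lemma 12.** *For every $c\in\mathbb R^d$,*
$$m\,E_N(e-e_c)_+\le\Gamma. \tag{4}$$
*For fixed $U$, and uniformly over $\tilde a$ in compact sets,*
$$\mathbb E\Big[\mathbf 1\{\|\tilde y\|_\infty<U\}\,g(\tilde y,\tilde a)\int_{-U}^UF_d(u\mid\tilde y)\,e^{u/2D}du\Big]\le\Gamma+o(1). \tag{5}$$

**Proof.** Replacing $c_j$ by $c$ reduces the cost by at least $E_N(e-e_c)_+-\Gamma_j$. Stability gives (4).

Now fix $\tilde a$, and average (4) over a uniformly random direction for the irrelevant part of $c$. We have
$$(e-e_c)_+\ge\int_{-U}^U\mathbf 1\{e_c\le u<e\}\,du,$$
and the probability that $e_c\le u$ is given by Lemma 11, by symmetry. This proves (5) with $E_N$ in place of $\mathbb E$ and $\mathbf 1\{e>u\}$ in place of $F_d$. Approximate $g(\cdot,\tilde a)$ uniformly by step functions on a fixed partition into boxes, and apply Lemma 10(ii). ∎

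**Lemma 13.** $\limsup\Gamma\le2D$.

**Proof.** *Step 1: a crude bound.* Let $\bar x_j$ be the mean of the $j$-th cell, for non-empty cells. Moving $c_j$ to $\bar x_j$ saves at least $(n_j/N)\|c_j-\bar x_j\|^2$, so these quantities sum to at most $\eta$. Lemma 10(i) gives $\sum_j(n_j/N)\|\bar x_j\|^2=O(L)$. Hence some centre, say $c_1$, has $\|c_1\|^2=O(L)$.

For a set $I$ of size $\beta N$, define
$$\Psi(I)=\frac1N\sum_{i\in I}\big(\|x_i-c_1\|^2-\|x_i-c_{j(x_i)}\|^2\big).$$
Each summand is non-negative, and is at least $\mathrm{gap}(x_i)$ if $j(x_i)\ne1$. We have
$$\|x-c_1\|^2-\|x\|^2=2\|c_1\|^2+\|x\|^2-\|x+c_1\|^2,$$
so two applications of Lemma 10(i) give
$$\Psi(I)\le O\big(\beta\log(em/\beta)\big)+2\epsilon_d. \tag{6}$$
Taking all observations, we obtain $\sum_{j\ne1}\Gamma_j=O(L)$, and thus $\Gamma=O(L)$.

*Step 2: regular points.* Fix a small $\delta>0$. Call $x$ *regular* if
$$\|\tilde y\|^2\le\delta L,\qquad e(x)\le\delta L,\qquad\max_j\omega_j^\top\theta\le(1+\delta)\tau .$$
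We claim that this fails with probability $o(1/L)$. For the first condition this follows from uniform integrability, and for the third from Lemma 7.

For the second, let $\mathcal A=\{\|\tilde y\|_\infty^2\le\delta L/(4r+4),\ e>\delta L\}$. Take $c=(0,\sqrt L\,\omega)$ with $\omega$ uniform on the sphere. If $x\in\mathcal A$ and $\omega^\top\theta\ge(1-\delta/16)\tau$, then (2) gives $e_c(x)\le\delta L/2$. Averaging (4) over $\omega$ and using Lemma 7,
$$P_N(\mathcal A)\cdot\frac{\delta L}2\cdot e^{\delta L/64}\le\Gamma=O(L).$$
Lemma 10(ii) and uniform integrability now prove the claim.

Let $x$ be regular, so that $\tau\rho=(1+O(\sqrt\delta))\sqrt L$. By (2), $(\rho_k-\tau\rho)^2\le e_k+2\delta\tau\rho\rho_k$ for every $k$. Therefore
$$e_k(x)\le2\delta L+\delta\rho_k\sqrt L\quad\Longrightarrow\quad\rho_k=(1+O(\sqrt\delta))\sqrt L, \tag{7}$$
with absolute implied constants. This applies to $j=j(x)$. For that index (2) also gives
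$$z^\top w_j\ge\tau\rho\rho_j-e_j/2\ge(1-O(\sqrt\delta))L. \tag{8}$$

*Step 3: a translation argument.* Let $s,\alpha>0$ be such that $h=s/(2\alpha L)\le\delta/4$. Suppose $x$ is regular with $\mathrm{gap}(x)>s$. Put $j=j(x)$ and $x'=(y,z-hw_j)$. Then
$$\|x'-c_k\|^2-\|x'-c_j\|^2=e_k(x)-e_j(x)-2h\,w_j^\top(w_j-w_k).$$
Call $k\ne j$ a *rival* if this is at most zero. A rival has $e_k\le e+2h\rho_j(\rho_j+\rho_k)$, so (7) applies to it. It follows that every rival satisfies
$$\alpha L<w_j^\top(w_j-w_k)\le(2+O(\sqrt\delta))L,\qquad e_k(x)\le e(x)+3s/\alpha. \tag{9}$$

Fix $y$. Let $S_j$ be the set of $z$ for which $x$ is regular, $\mathrm{gap}(x)>s$, $j(x)=j$ and there is no rival. The translates $S_j-hw_j$ are disjoint, because $c_j$ is the unique nearest centre on the $j$-th of them. For $z\in S_j$, the ratio of the Gaussian densities at $z$ and at $z-hw_j$ is
$$\exp\big(-hz^\top w_j+h^2\rho_j^2/2\big)\le\exp\big(-(1-O(\sqrt\delta))hL\big),$$
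by (7) and (8). Summing over $j$ and integrating over $y$,
$$\Pr(\text{regular},\ \mathrm{gap}>s,\ \text{no rival})\le\exp\Big(-(1-O(\sqrt\delta))\frac s{2\alpha}\Big). \tag{10}$$

*Step 4: a constant bound.* Take $\alpha=5/2$ and a sufficiently small $\delta=\delta_0$. By (9) there are no rivals. So, uniformly over $0<s\le\delta_0L$,
$$\Pr(\mathrm{gap}>s)\le e^{-s/6}+o(1/L).$$
The set $I$ of observations with $\mathrm{gap}>\delta_0L$ is thus a fraction $o(1/L)$ of the sample, and $\Psi(I)=o(1)$ by (6). Hence, by Lemma 10(ii),
$$\sum_{j\ne1}\Gamma_j\le E_N\min(\mathrm{gap},\delta_0L)+\Psi(I)\le\int_0^{\delta_0L}\Pr(\mathrm{gap}>s)\,ds+o(1).$$
Fatou's lemma, with dominating function $e^{-s/6}$, gives
$$\limsup\Gamma\le\int_0^\infty\limsup\Pr(\mathrm{gap}>s)\,ds\le6. \tag{11}$$
Applying (5) with $\tilde a=0$, we find for every fixed $U_0$ that
$$\limsup\Pr(\|\tilde y\|_\infty<U_0,\ e>U)=O(e^{-U/2D})\quad\text{as }U\to\infty.$$
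Since $\tilde y$ is tight, $\limsup\Pr(e>U)\to0$ as $U\to\infty$.

*Step 5: the sharp bound.* Fix $s$ and $U$, and take $\alpha=D+C\sqrt\delta$ with $C$ a large absolute constant. Suppose $x$ is as in Step 3, with $\|\tilde y\|_\infty\le U$ and $e\le U$. By (9), both $j=j(x)$ and any rival $k$ have $e_j,e_k\le U+3s/D$.

By Lemmas 11 and 9(ii), outside an event of probability $o(1)$ all such pairs satisfy $\omega_j^\top\omega_k>\tau^2-\delta$. Then (7) gives
$$w_j^\top(w_j-w_k)\le(1-\tau^2+O(\sqrt\delta))L<\alpha L,$$
which contradicts (9). So there is no rival outside that event.

Apply (10), and let $d\to\infty$, then $U\to\infty$ and $\delta\to0$. We obtain $\limsup\Pr(\mathrm{gap}>s)\le e^{-s/2D}$. Substitution in (11) proves the lemma. ∎

We can now complete the proof of Theorem 3.

*The centres.* Let $\nu_d=m^{-1}\sum_j\delta_{\tilde a_j}$, and let $\nu$ be a vague subsequential limit. Along the subsequence, $f_{\nu_d}\to f_\nu$ locally uniformly. By (3), locally uniformly in $(u,\tilde y)$,
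$$F_d(u\mid\tilde y)\ge F(u\mid\tilde y)-o(1),\qquad F(u\mid\tilde y):=\exp\big(-e^{u/2D}f_\nu(\tilde y)\big). \tag{12}$$
A change of variables gives
$$\int_{\mathbb R}F(u\mid\tilde y)\,e^{u/2D}du=\frac{2D}{f_\nu(\tilde y)}. \tag{13}$$
Insert (12) in (5), apply Lemma 13, and let $d\to\infty$ and then $U\to\infty$. This shows that $\nu\neq0$ and that $\nu$ satisfies (1) for $\tilde P$.

Let $\chi=N(0,(1-3D)_+/2)$. This satisfies (1) for the distribution $N(0,(1-D)/2)$. For $D\le1/3$ this is Lemma 2(iii). For $D>1/3$ we have $\chi=\delta_0$, and the left side of (1) at $b$ equals $\exp(-b^2(3D-1)/4D^2)$. Hence $\nu^\star=\pi_D\otimes\chi$ also satisfies (1) for $\tilde P$.

If $D<1$, the support of $\tilde P$ has interior points, and Lemma 2(ii) gives $\nu=\nu^\star$. If $D=1$, the same lemma gives
$$1=\mathbb E_{\tilde P}[f_\nu/f_{\nu^\star}]\le\int e^{-b^2/2}\,\nu(da,db).$$
So $\nu$ is carried by $\{b=0\}$, and uniqueness for $P$ again gives $\nu=\nu^\star$. Thus $\nu_d\to\nu^\star$ weakly along the whole sequence. Write $f=f_{\nu^\star}$.

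*The assignments.* Integrate (5) against $\nu^\star$, first over a compact set and then over the whole space. For every $U$ this gives
$$\limsup\ \mathbb E\Big[\mathbf 1\{\|\tilde y\|_\infty<U\}\,f(\tilde y)\int_{-U}^UF_d(u\mid\tilde y)\,e^{u/2D}du\Big]\le2D .$$
With $F$ in place of $F_d$, the lower limit of the same expression tends to $2D$ as $U\to\infty$, by (13). Together with the one-sided bound (12), this forces $F_d-F\to0$ in $L^1(du\times\Pr)$ on compact sets. Since $F_d$ is monotone in $u$ and $F$ is continuous,
$$\mathbb E\,|F_d(u\mid\tilde y)-F(u\mid\tilde y)|\to0\quad\text{for every }u. \tag{14}$$

Take any sequence of index sets $J$, and put $f^J(\tilde y)=m^{-1}\sum_{j\in J}g(\tilde y,\tilde a_j)$. For $h>0$, inequality (3) and $e^t\ge1+t$ give
$$\begin{aligned}\Pr(j(x)\in J,\ u-h<e\le u\mid\tilde y)&\ge\Pr(e_j>u-h\text{ on }J,\ e_j>u\text{ off }J\mid\tilde y)-F_d(u\mid\tilde y)\\&\ge F(u\mid\tilde y)\,e^{u/2D}(1-e^{-h/2D})f^J-|F_d-F|-o(1),\end{aligned}$$
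locally uniformly in $\tilde y$.

Sum this over $u\in h\mathbb Z\cap[-U,U]$. As $h\to0$ and $U\to\infty$, the total coefficient of $f^J$ tends to $1/f$, locally uniformly, by (13). In view of (14), the positive part of $f^J/f-\Pr(j(x)\in J\mid\tilde y)$ tends to zero in mean on compact sets. The same holds for $J^c$, and $f^J+f^{J^c}\to f$. Therefore, for every $U$,
$$\mathbb E\Big[\mathbf 1\{\|\tilde y\|_\infty\le U\}\,\Big|\Pr(j(x)\in J\mid\tilde y)-\frac{f^J(\tilde y)}{f(\tilde y)}\Big|\Big]\to0. \tag{15}$$

Let $\mathcal B,\mathcal B'\subset\mathbb R^r$ be boxes with $\pi_D(\partial\mathcal B')=0$, and take $J=\{j:a_j\in\mathcal B'\}$. Since $\nu^\star$ is a product, $f^J/f$ converges locally uniformly to $\Pr(A\in\mathcal B'\mid Y=y)$. By (15) and Lemma 10(ii),
$$P_N(y\in\mathcal B,\ a_{j(x)}\in\mathcal B')\to\Pr(Y\in\mathcal B,\ A\in\mathcal B').$$
This is the required weak convergence.

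*The cell sizes.* Let $0\le\psi\le1$ be continuous with compact support. The functions $\psi\,g(\cdot,\tilde a)/f$ are bounded and equicontinuous. By (1) for $\nu^\star$, their expectations are therefore at most $1+o(1)$, uniformly in $\tilde a$. Then (15) gives
$$\Pr(j(x)\in J)\le|J|/m+\mathbb E[1-\psi(\tilde y)]+o(1).$$
Take $J=\{j:n_j/N>1/m\}$, apply Lemma 10(ii), and let $\psi$ increase to one. We obtain $\sum_j(n_j/N-1/m)_+\to0$, and this sum is half of $\sum_j|n_j/N-1/m|$. ∎

### B.3 Proofs of the Corollaries

*Corollary 4.* The function $\lambda_2$ is weakly continuous. Indeed, represent a weakly convergent sequence of measures by almost surely convergent variables on $[0,1]$. The similarity is continuous, bounded and bounded away from zero. Hence the normalised kernels converge in $L^2([0,1]^2)$, and the eigenvalues of the corresponding positive semidefinite operators converge. The laws of $V^\top X$ and $V^\top\hat X$ form a tight family, so Theorem 3 gives both uniform limits. ∎

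*Corollary 5.* Here $P$ is the convolution of $\mathrm{Law}(S)*N(0,(1-D)I_r)$ with $N(0,DI_r)$. By Lemma 2, the first factor is $\pi_D$. When $D=1$, the conditional law of $A$ given $Y$ is that of $S$ given $Y$, and $W=0$. ∎

*Corollary 6.* For $D=1$ and $\pi=\delta_{a_0}$, condition (1) says that $\mathbb E\,e^{a^\top(Y-a_0)}\le e^{\|a\|^2/2}$ for all $a$. Taking $a_0=0$ and using Corollary 4 proves (i). Expanding at $a=0$ shows that $\pi_1$ cannot be a point mass when the variance exceeds one.

If $Y$ is real and bounded, the left side of (1) is analytic in $a$ and vanishes at infinity. It therefore equals one at only finitely many points, and these carry $\pi_1$. ∎
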